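\documentclass[reprint,aps,prx,longbibliography]{revtex4-2}
\usepackage{amssymb,amsmath,amsthm,physics,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Dtr}{D_{\mathrm{tr}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bO}{\mathcal{O}}

\begin{document}

\title{On the Amount of Classical Data Needed to Learn a Quantum Boltzmann Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum Boltzmann machine (QBM) can be fitted to the expectation values of a quantum target from a classical data set of polynomial size. We ask how large the data set must be if the model has to be close to the target in relative entropy or trace distance. For $n$ qubits, polynomially many Pauli terms and weights bounded by $B$, we show that $B\cdot\mathrm{poly}(n,1/\epsilon,\log B)$ adaptive single-copy measurements suffice to come within $\epsilon$ of the best relative entropy. Earlier bounds were quadratic in $B$. The linear dependence is optimal: for $B\geq n^6$, a two-local chain requires $\Omega(\min\{B/n^5,2^{cn}\})$ such measurements at constant accuracy, even when the target belongs to the model. For the fully connected QBM with $\bO(n)$-bit weights, we construct targets that require exponentially many data points even if each one comes from an arbitrary joint measurement of $cn^3$ copies. One measurement of $Cn^3$ copies learns the same targets. Here $c$ and $C$ are constants. Our bounds count data rather than time, and assume that no quantum memory is kept between measurements.
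\end{abstract}

\maketitle

\section*{Introduction}

A generative model is trained on a finite record of observations and is then used in place of the source that produced them. Training usually enforces agreement on a list of statistics, while the user would like agreement in every test. For classical Boltzmann machines the second goal is affordable. A fully visible model with $m$ parameters can be learned to total variation distance $\epsilon$ from $\bO(m/\epsilon^2)$ samples, however large its weights are~\cite{DMR}.

Quantum Boltzmann machines (QBMs) replace the classical energy function by a quantum Hamiltonian~\cite{Amin,KW,Kappen}. Coopmans and Benedetti~\cite{CB} studied them in a setting where the learner does not hold copies of the target. It sees a classical data set, and both the data and the parameters must fit in polynomial memory. They defined learning as matching the expectation values of the terms in the ansatz, and proved that polynomially many Gibbs state preparations achieve this. They also considered a stronger problem, which is to nearly minimize the relative entropy. Their Eq.~(6) reduces it to matching expectation values with a precision inversely proportional to the size of the weights; see also Ref.~\cite{RF}. For weights bounded by $B$, this route needs a data set of size proportional to $B^2$. The best bound we know for trace distance has the same dependence: Bluhm et al.\ learn two-local Gibbs states from $\tilde{\bO}(n^4B^2/\epsilon^4)$ single copies~\cite{Bluhm1,Bluhm2}.

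In this work, we determine how far these guarantees can be pushed by any learner that works from classical data. For single-copy measurements, we show that $B^2$ can be lowered to $B$ and no further, up to factors polynomial in $n$ and $\log B$, until the cost becomes exponential in $n$. The lower bound holds for a one-dimensional two-local ansatz with no model mismatch. A weight of $n$ bits can be as large as $2^n$, so polynomial memory does not make the stronger problem tractable.

One might hope to escape by recording the outcomes of entangled measurements. Two-copy measurements already give exponential savings for Pauli observables~\cite{HKP,CCHL1}, and Ref.~\cite{CB} uses them to estimate gradients. Our main result rules this out for the fully connected ansatz of Ref.~\cite{CB}. We construct targets with $\bO(n)$-bit weights for which joint measurements on $cn^3$ copies still require an exponentially large data set. If the number of jointly measured copies is raised by a constant factor, one measurement is enough. A learner of these targets that uses polynomially many copies must therefore hold about as many of them at once as there are bits in the parameter vector.

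Known lower bounds for Hamiltonian learning grow exponentially with the inverse temperature~\cite{HKT}. They compare Hamiltonians whose Gibbs states are close, so they do not apply to learning the state. Closer to our work are separations between measurements on different numbers of copies. Hallgren et al.~\cite{HMRRS} proved that certain coset states require joint measurements on a number of copies proportional to their number of qubits. Chen et al.~\cite{CCHL2} separated $r$ from $\mathrm{poly}(r,n)$ copies using random circuits, for $r=\bO(\sqrt n)$ and accuracy of order $1/r$. N\"oller et al.~\cite{Noller} gave estimation tasks that separate consecutive numbers of copies. Our separation concerns Gibbs states of two-local Hamiltonians at constant accuracy. It reaches $r=\Theta(n^3)$, and for our targets it locates the threshold up to a constant factor.

\section*{Methods}

An ansatz is a list of $m$ distinct non-identity Pauli operators $H_i$ on $n$ qubits. The model is
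\begin{equation}
\rho_\theta=\frac{e^{\mathcal H_\theta}}{\Tr e^{\mathcal H_\theta}},\qquad \mathcal H_\theta=\sum_{i=1}^m\theta_iH_i .
\end{equation}
The bound $\|\theta\|_\infty\leq B$ plays the role of an inverse temperature. The \emph{fully connected} QBM~\cite{Kappen,CB} has $m=\Theta(n^2)$ terms,
\begin{equation}
\label{eq:full}
\mathcal H_\theta=\sum_{k=x,y,z}\Big(\sum_{i<j}\theta^k_{ij}\sigma^k_i\sigma^k_j+\sum_i\theta^k_i\sigma^k_i\Big).
\end{equation}
We write $S(\eta\|\rho)=\Tr[\eta(\log\eta-\log\rho)]$ with natural logarithms, and $\Dtr(\eta,\rho)=\frac12\|\eta-\rho\|_1$.

As in Ref.~\cite{CB}, a data point is the outcome of a positive operator-valued measure (POVM) applied to the target $\eta$. We let the learner design these measurements.

\begin{definition}[$r$-copy data set]
\label{def:data}
An $r$-copy data set of size $M$ is a sequence of $M$ classical outcomes. Each is obtained from an arbitrary POVM on $r$ fresh copies of $\eta$. The POVM may depend on the earlier outcomes and on private randomness. No quantum information is kept between measurements.
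\end{definition}

We place no limit on computation. In particular, the learner may prepare as many Gibbs states of its own model as it likes.

\begin{definition}[Strong QBM learning problem]
\label{def:strong}
Given an ansatz, a bound $B$, a precision $\epsilon$ and a data set from $\eta$, find $\theta$ such that, with probability at least $2/3$,
\begin{equation}
S(\eta\|\rho_\theta)\leq\min_{\|\theta'\|_\infty\leq B}S(\eta\|\rho_{\theta'})+\epsilon .
\end{equation}
\end{definition}

Our lower bounds hold for an easier task. We say that a learner \emph{approximates} a set of targets if, for every $\eta$ in the set, it outputs with probability at least $2/3$ a classical description of a state within trace distance $1/10$ of $\eta$. The output need not be a QBM. By Pinsker's inequality, solving the strong problem with $\epsilon=1/50$ approximates $\{\rho_\theta:\|\theta\|_\infty\leq B\}$.

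\section*{Results}

\subsection*{Single-copy data sets}

We first show that the quadratic dependence on the weights can be improved.

\begin{theorem}[Linear dependence suffices]
\label{thm:upper}
For every ansatz, every target, $B\geq1$ and $0<\epsilon\leq1$, the strong QBM learning problem can be solved from a single-copy data set of size
\begin{equation}
M\in\tilde{\bO}\left(\frac{m^3n\,(mB+n)}{\epsilon^2}\right),
\end{equation}
where $\tilde{\bO}$ hides factors polylogarithmic in $m$, $n$ and $B$.
\end{theorem}

The proof is in Supplementary Note 2. The observable $-\log\rho_\theta$ is positive, its norm is $\bO(mB+n)$, and its mean is $\bO(n)$ for every competitive $\theta$. Its variance is therefore only linear in $B$. We estimate all competitive losses at once by measuring a well-conditioned basis of them. This requires adaptive global energy measurements, and we make no claim about running time. The gain over the quadratic bound appears once $B$ exceeds a polynomial in $m$ and $n$.

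No learner can improve the exponent further.

\begin{theorem}[Linear dependence is necessary]
\label{thm:chain}
There is a constant $c>0$ such that, for all large $n$, the following holds for an ansatz of $\bO(n)$ one- and two-qubit Pauli operators of bounded range on a line. For every $B\geq n^6$, approximating $\{\rho_\theta:\|\theta\|_\infty\leq B\}$ from a single-copy data set requires
\begin{equation}
M\geq c\,\min\{B/n^5,\;2^{cn}\}.
\end{equation}
\end{theorem}

We prove this in Supplementary Note 3. States proportional to $I+aP$, with $P$ an unknown Pauli string, are known to be hard for single-copy measurements~\cite{HKP,CCHL1}. Perturbative gadgets can produce such a string from two-local terms~\cite{JF}, but they need far larger weights than the theorem allows. We instead let one virtual particle cross a chain of interferometers. It picks up one factor of $P$ at each of them and is never reflected. The chain is occupied with probability $\bO(n^5/B)$, and this limits the rate at which the couplings can be read off.

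Theorems~\ref{thm:upper} and~\ref{thm:chain} together say that single-copy data sets of polynomial size solve the strong problem for all polynomial-size ans\"atze if and only if $B$ is polynomially bounded.

\subsection*{Multi-copy data sets}

With unrestricted joint measurements, large weights are cheap. A grid of spacing $\epsilon/m$ covers the model to trace distance $\epsilon$ (Lemma~\ref{lem:lip}). Quantum hypothesis selection~\cite{BO} on this grid learns any target in the model to trace distance $\bO(\epsilon)$ from $\mathrm{poly}(m,\log B,1/\epsilon)$ copies. Our main theorem shows how many copies such a procedure may have to measure together.

\begin{theorem}[Threshold for joint measurements]
\label{thm:main}
There are constants $c,C>0$ such that, for all large $n$, there is a set $\mathcal T$ of states of the fully connected QBM in Eq.~\eqref{eq:full} with the following properties. All weights are fixed-point numbers of at most $Cn$ bits, and
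\begin{enumerate}
\item[(a)] for $r\leq cn^3$, approximating $\mathcal T$ from an $r$-copy data set requires $M\geq2^{cn}$;
\item[(b)] for $r\geq Cn^3$, an $r$-copy data set of size $M=1$ suffices to approximate $\mathcal T$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:upper}, any example with property (a) must have exponentially large weights.

The proof has two parts. In Supplementary Note 4 we show that the fully connected QBM can store $\Omega(n^3)$ bits in its couplings, and can realize the Gibbs state of a Hamiltonian whose entries are computed from those bits in linear space. The computation is virtual: all auxiliary qubits stay exponentially close to a fixed product state. In Supplementary Note 5 we use the stored bits to describe a pseudorandom matching with pseudorandom phases. The main point there is that $\bO(1)$ bits per copy are enough to defeat every joint measurement. This economy is what makes (a) and (b) meet.

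\section*{Conclusions}

The definition of QBM learning through expectation values was motivated in Ref.~\cite{CB} by the finite size of the data set. Our results show that some such restriction is unavoidable for quantum targets. Under the memory assumptions of that work, no algorithm can in general replace it by a guarantee in relative entropy or trace distance, if the data come from measurements of up to $cn^3$ copies at a time. The obstruction lies in the data, so pre-training, better optimizers and better Gibbs samplers cannot remove it. When the weights are bounded, the best possible dependence on the bound for single-copy data is linear.

Several questions remain. We have not optimized the polynomial factors between Theorems~\ref{thm:upper} and~\ref{thm:chain}, and we do not know whether local or non-adaptive measurements can attain the linear rate. Part (b) of Theorem~\ref{thm:main} concerns our family of targets; for the whole model we only quote a larger polynomial. Finally, Definition~\ref{def:data} does not cover learners that pass a small quantum memory from one measurement to the next.

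\clearpage
\appendix
\onecolumngrid
\begin{center}
\textbf{\large Supplementary Information}
\end{center}

\section*{Supplementary Note 1: Three general lemmas}

For a Hermitian operator $K$ we write $\varrho(K)=e^{-K}/\Tr e^{-K}$, so that $\rho_\theta=\varrho(-\mathcal H_\theta)$. The operator norm is $\|\cdot\|$. On a qubit $q$ we write $X_q,Y_q,Z_q$ for the Pauli operators, $a_q=\ketbra{0}{1}$ and $N_q=a_q^\dagger a_q$. The lemmas in this note are standard in substance. We prove them in the form we need.

\begin{lemma}[Continuity]
\label{lem:lip}
$\|\varrho(K)-\varrho(K')\|_1\leq\|K-K'\|$.
\end{lemma}

\begin{proof}
Call the two states $\rho$ and $\rho'$. By Pinsker's inequality,
\[
\|\rho-\rho'\|_1^2\leq S(\rho\|\rho')+S(\rho'\|\rho)=\Tr[(\rho-\rho')(K'-K)]\leq\|\rho-\rho'\|_1\|K-K'\|.\qedhere
\]
\end{proof}

\begin{lemma}[Elimination of a high-energy block]
\label{lem:schur}
Let $K=\begin{pmatrix}A&V^\dagger\\V&C\end{pmatrix}$ be Hermitian of dimension $D$, with $C\succeq\Gamma I$ and $\Gamma>0$. Put $K_{\mathrm{eff}}=A-V^\dagger C^{-1}V$. If $\|K_{\mathrm{eff}}\|\leq\Lambda$ with $\Lambda\geq1$, and $\|C^{-1}V\|\leq\tau\leq1$, then
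\begin{equation}
\|\varrho(K)-\varrho(K_{\mathrm{eff}})\oplus0\|_1\leq8\tau\Lambda+2De^{\Lambda-\Gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T=C^{-1}V$. Then $K=(K_{\mathrm{eff}}\oplus0)+F$ with $F=(T\;\;I)^\dagger C\,(T\;\;I)$. Define
\[
U=\begin{pmatrix}Q&T^\dagger Q'\\-TQ&Q'\end{pmatrix},\qquad Q=(I+T^\dagger T)^{-1/2},\qquad Q'=(I+TT^\dagger)^{-1/2}.
\]
This is unitary and $\|U-I\|\leq2\tau$. Moreover $U^\dagger FU=0\oplus C'$ with $C'=Q'^{-1}CQ'^{-1}\succeq\Gamma I$. Hence $\|U^\dagger KU-K_{\mathrm{eff}}\oplus C'\|\leq4\tau\Lambda$, and Lemma~\ref{lem:lip} applies. Conjugation by $U$ moves a state by at most $4\tau$ in trace norm. Finally, the second block has weight at most $De^{\Lambda-\Gamma}$ in $\varrho(K_{\mathrm{eff}}\oplus C')$.
\end{proof}

\begin{lemma}[From one measurement to a data set]
\label{lem:hide}
Let $x$ be random. Let $\chi_x$ be states of a register, $\xi$ a fixed state of the remaining qubits, and $\eta_x$ states of all qubits. Let $r,M\geq1$, and suppose that:
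\begin{enumerate}
\item[(i)] $\Dtr\big(\eta_x^{\otimes rM},(\chi_x\otimes\xi)^{\otimes rM}\big)\leq\delta_1\leq1/100$ for every $x$;
\item[(ii)] for every POVM on $r$ copies of the register, the total variation distance between its outcome distributions on $\chi_x^{\otimes r}$ and on the maximally mixed state has mean at most $\delta_2$ over $x$;
\item[(iii)] for every state $\nu$ of the register, $\Pr_x[\Dtr(\nu,\chi_x)\leq0.11]\leq\delta_3$.
\end{enumerate}
Then a learner with an $r$-copy data set of size $M$ outputs a state within trace distance $1/10$ of $\eta_x$ with probability at most $\delta_1+M\delta_2+\delta_3$, on average over $x$.
\end{lemma}

\begin{proof}
Let $\nu$ be the reduced state of the output on the register. By (i), success implies $\Dtr(\nu,\chi_x)\leq0.11$. Replacing the target by $\chi_x\otimes\xi$ changes the probability of this event by at most $\delta_1$. The fixed state $\xi$ can then be absorbed into the POVMs.

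Consider the experiment in which the first $\mu$ measurements receive maximally mixed states and the others receive $\chi_x^{\otimes r}$. Experiments $\mu-1$ and $\mu$ differ only in the input to measurement $\mu$. Its POVM is chosen from a history that is independent of $x$. By (ii), the two experiments differ by at most $\delta_2$ on average. In experiment $M$ the output is independent of $x$, and (iii) applies.
\end{proof}

\section*{Supplementary Note 2: Proof of Theorem~\ref{thm:upper}}

Let $\Theta_0=[-B,B]^m$ and $W=2mB+n$. For $\theta\in\Theta_0$ define
\begin{equation}
\ell_\theta=-\log\rho_\theta,\qquad L(\theta)=\Tr[\eta\,\ell_\theta].
\end{equation}
Then $0\preceq\ell_\theta\preceq WI$, and all $\ell_\theta$ lie in the real span of $I,H_1,\dots,H_m$. The function $L$ differs from $S(\eta\|\rho_\theta)$ by a constant. A minimizer $\theta^*$ on $\Theta_0$ has $L(\theta^*)\leq L(0)\leq n$.

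Set $u_0=W$, $u_{t+1}=n+u_t/2$ and $e_t=\frac\epsilon4\sqrt{u_t/n}$. Note that $e_t\leq u_t/4$. The learner runs stages $t=0,\dots,T$ with $T=\lceil\log_2W\rceil$. At stage $t$ it knows a compact set $\Theta_t\ni\theta^*$ on which $L\leq u_t$. This holds for $t=0$.

Among the operators $\{\ell_\theta:\theta\in\Theta_t\}$, choose a basis $\ell_1,\dots,\ell_k$ of their span that has maximal volume. This is a barycentric spanner~\cite{AK}. We have $k\leq m+1$, and Cramer's rule gives
\begin{equation}
\ell_\theta=\sum_{j=1}^kc_j(\theta)\ell_j,\qquad|c_j(\theta)|\leq1,\qquad\theta\in\Theta_t .
\end{equation}
Measure each observable $\ell_j$ on single copies. The outcome has variance at most
\begin{equation}
\Tr[\eta\ell_j^2]\leq W\Tr[\eta\ell_j]\leq Wu_t .
\end{equation}
A median of means therefore estimates $\Tr[\eta\ell_j]$ to precision $e_t/(m+1)$, with failure probability $\delta$, from $\bO(Wm^2n\,\epsilon^{-2}\log(1/\delta))$ copies. Combining these estimates with the coefficients $c_j(\theta)$ gives a continuous function $\hat L_t$ with $|\hat L_t-L|\leq e_t$ on $\Theta_t$. Put
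\begin{equation}
\Theta_{t+1}=\{\theta\in\Theta_t:\hat L_t(\theta)\leq n+e_t\}.
\end{equation}
This set is compact and contains $\theta^*$. On it, $L\leq n+2e_t\leq u_{t+1}$, which completes the induction.

At the last stage $u_T\leq2n+W2^{-T}\leq3n$, so $e_T<\epsilon/2$. A minimizer of $\hat L_T$ on $\Theta_T$ thus has loss at most $L(\theta^*)+\epsilon$. Take $\delta=1/[3(m+1)(T+1)]$, so that all estimates are accurate with probability at least $2/3$. The total number of copies is $\bO(m^3nW\epsilon^{-2}\,T\log(1/\delta))$. \hfill$\square$

\section*{Supplementary Note 3: Proof of Theorem~\ref{thm:chain}}

\subsection*{A chain of interferometers}

Let $s=\lfloor(n-1)/4\rfloor$. We use $s$ data qubits and $3s+1$ auxiliary sites, named $u_0,\dots,u_s$, $v_1,\dots,v_s$ and $w_1,\dots,w_s$. Any remaining qubits are left uncoupled. We use the same letter for a site and for a real amplitude on it. For $p\in\{\pm1\}^s$, let $G_p$ be the symmetric matrix of the quadratic form
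\begin{equation}
\label{eq:form}
\tfrac23(u_0^2+u_s^2)+\sum_{j=1}^s\Big[2u_{j-1}^2+2u_j^2+(2-p_j)v_j^2-2v_j(u_{j-1}+u_j)+(2+p_j)w_j^2-2w_j(u_{j-1}-u_j)\Big].
\end{equation}
The signs $p_j$ occur only on the diagonal. Put $\bar v_j=(u_{j-1}+u_j)/(2-p_j)$ and $\bar w_j=(u_{j-1}-u_j)/(2+p_j)$. Completing the squares turns Eq.~\eqref{eq:form} into
\begin{equation}
\label{eq:squares}
\tfrac23\Big[u_0^2+u_s^2+\sum_j(u_{j-1}-p_ju_j)^2\Big]+\sum_j\Big[(2-p_j)(v_j-\bar v_j)^2+(2+p_j)(w_j-\bar w_j)^2\Big].
\end{equation}
Let $\pi_j=p_1\cdots p_j$, with $\pi_0=1$. After the substitution $u_j\mapsto\pi_ju_j$, the first bracket is the Dirichlet Laplacian of a path. Its least eigenvalue is at least $4/(s+2)^2$. Since $\sum_j(\bar v_j^2+\bar w_j^2)\leq4\sum_ju_j^2$, it follows that
\begin{equation}
G_p\succeq\lambda I\quad\text{for some }\lambda=\Theta(s^{-2})\text{ independent of }p .
\end{equation}

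Let $f$ be the vector with entries $1$ at $u_0$ and $u_s$, and $0$ elsewhere. By Eq.~\eqref{eq:squares}, the vector $\phi=G_p^{-1}f$ has entries
\begin{equation}
u_j=\frac32\,\pi_j\,\frac{(s+1-j)+\pi_s(j+1)}{s+2},\qquad v_j=\bar v_j,\qquad w_j=\bar w_j .
\end{equation}
Consequently,
\begin{equation}
\label{eq:green}
\|\phi\|^2=\bO(s),\qquad f^TG_p^{-1}f=\frac{3(s+1+\pi_s)}{s+2}.
\end{equation}

Now choose $P_j\in\{X_j,Y_j,Z_j\}$ on data qubit $j$, independently and uniformly, and let $P=P_1\cdots P_s$. Let $G$ be the matrix $G_p$ with each $p_j$ replaced by $P_j$. The target is $\eta_P=\varrho(K)$, where
\begin{equation}
K=\Delta\hat G+g(X_{u_0}+X_{u_s}),\qquad\hat G=\sum_{q,q'}G_{qq'}a_q^\dagger a_{q'},\qquad\Delta=\frac B2,\qquad g^2=\frac{\Delta(s+2)}3 .
\end{equation}
Up to a constant, $K$ consists of single-qubit fields, hopping terms $XX+YY$, and the terms $P_jZ_{v_j}$ and $P_jZ_{w_j}$. All coefficients have modulus at most $2\Delta=B$. The ansatz contains these terms for all three choices of each $P_j$. It has range at most $4$ when the qubits are ordered as $u_0,1,v_1,w_1,u_1,2,\dots$.

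\subsection*{The Gibbs state}

Let $\ket{\mathrm{vac}}$ be the all-zero state of the auxiliary sites, and let $\chi_P=2^{-s}(I+\tanh(1)P)$. Put $\delta=s^5/\Delta$. This tends to zero because $B\geq n^6$.

\begin{lemma}
\label{lem:fid}
The fidelity $F=\|\sqrt{\eta_P}\sqrt{\chi_P\otimes\dyad{\mathrm{vac}}}\|_1$ is at least $1-\bO(\delta)$.
\end{lemma}

\begin{proof}
The $P_j$ commute with $K$, so we fix their eigenvalues $p$. Since $G_p-\lambda I$ is a sum of positive rank-one matrices, $\hat G\succeq\lambda\sum_qN_q$. The operator $\hat G$ conserves the number of excited sites, and acts as $G_p$ when there is one.

With respect to $\ket{\mathrm{vac}}$ and its orthogonal complement,
\[
K=\begin{pmatrix}0&b^\dagger\\b&C\end{pmatrix},\qquad b=gf,\qquad C=\Delta\hat G+V .
\]
Here $\|V\|\leq2g$, and $V$ changes the number of excited sites by one. Let $\Gamma=\Delta\lambda/2$. Then $g^2/\Gamma^2=\bO(\delta)$, so for large $n$ we have $2g\leq\Gamma$ and $C\succeq\Gamma I$. By interlacing, every eigenvalue except the lowest is at least $\Gamma$.

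The lowest eigenvalue $E$ is negative and satisfies $E=-b^\dagger(C-E)^{-1}b$. Thus $|E|\leq2g^2/\Gamma\leq g$. Its eigenvector is proportional to $(1,-(C-E)^{-1}b)$, so its squared overlap with $\ket{\mathrm{vac}}$ is at least $1-2g^2/\Gamma^2=1-\bO(\delta)$.

Let $\psi=(\Delta\hat G)^{-1}b=g\phi/\Delta$. Then $\|\psi\|^2=\bO(s^2/\Delta)$ and $\psi^\dagger V\psi=0$. Applying the resolvent identity twice gives
\begin{equation}
E=-b^\dagger\psi+\psi^\dagger(V-E)\psi-\psi^\dagger(V-E)(C-E)^{-1}(V-E)\psi .
\end{equation}
By Eq.~\eqref{eq:green}, $b^\dagger\psi=s+1+\pi_s$. The other two terms have total modulus at most $11\|\psi\|^2g^2/\Gamma=\bO(\delta)$. The higher eigenvalues contribute at most $2^{3s+1}e^{-\Gamma}=\bO(\delta)$ to the partition function of the sector, while $e^{-E}\geq1$.

It follows that $\bra{p,\mathrm{vac}}\eta_P\ket{p,\mathrm{vac}}\geq(1-\bO(\delta))\,\omega_p$, where $\omega_p=2^{-s}(1+\tanh(1)\pi_s)$ is the distribution proportional to $e^{\pi_s}$. Both states are block diagonal in $p$, so
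\[
F=\sum_p\sqrt{\omega_p\bra{p,\mathrm{vac}}\eta_P\ket{p,\mathrm{vac}}}\geq1-\bO(\delta).\qedhere
\]
\end{proof}

\subsection*{The lower bound}

We apply Lemma~\ref{lem:hide} with $r=1$. Fidelity is multiplicative, so the trace distance in (i) is at most $\sqrt{1-F^{2M}}=\bO(\sqrt{M\delta})$.

For any state $\nu$ of $s$ qubits, the squared expectations of all Pauli strings sum to at most $2^s$. Hence $\Ex_P(\Tr[P\nu])^2\leq(2/3)^s$. Applying this to the normalized elements of a POVM gives (ii) with $\delta_2=(2/3)^{s/2}$.

Finally, $2\Dtr(\nu,\chi_P)\geq\tanh(1)-\Tr[P\nu]$, which exceeds $0.22$ unless $\Tr[P\nu]>1/2$. So (iii) holds with $\delta_3=4(2/3)^s$.

If $M\leq c\min\{B/n^5,2^{cn}\}$ with $c$ small enough, the average success probability is below $2/3$. \hfill$\square$

\section*{Supplementary Note 4: Programming the fully connected QBM}

\begin{definition}
\label{def:comp}
For each $s$, let $K_x$ with $x\in\{0,1\}^{s^3}$ be Hermitian matrices on $s+1$ qubits. The family is \emph{linear-space computable} if all entries lie in a fixed finite set and a deterministic Turing machine computes them as follows. It receives $y$, $z$ and $\bO(s)$ advice bits that depend only on $s$. It may read individual bits of $x$, uses $\bO(s)$ tape cells, and halts with the name of $\bra zK_x\ket y$.
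\end{definition}

\begin{lemma}[Programming]
\label{lem:program}
For a linear-space computable family and all large $s$, there are parameter vectors $\theta(x)$ of the fully connected QBM on $\bO(s)$ qubits, and a product state $\xi$ independent of $x$, such that
\begin{equation}
\|\rho_{\theta(x)}-\varrho(K_x)\otimes\xi\|_1\leq2^{-s}.
\end{equation}
The weights are fixed-point numbers of $\bO(s)$ bits.
\end{lemma}

The proof draws on clock Hamiltonians and mediator gadgets~\cite{KKR,OT,SV}, on the link between matrix inversion and bounded space~\cite{FL}, and on the idea of reading data from a coupling by phase estimation~\cite{CPW,KPBC}. We give it in full because we need $s^3$ bits to fit on $\bO(s)$ qubits.

Below, an error is \emph{negligible} if it is at most $4^{-s}$. We make a constant number of approximations, each controlled by a parameter of size $2^{\bO(s)}$.

\subsection*{Reduction to the ansatz}

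Call an operator \emph{regular} if it is a real combination of the identity and the terms in Eq.~\eqref{eq:full}. A \emph{special term} has the form $AL^2$. Here $A$ is a signed Pauli string of weight $\bO(1)$, and $L$ is a real affine combination of $Z$ operators on qubits outside the support of $A$. Taking $L$ constant shows that any real multiple of a bounded-weight string is special.

\begin{lemma}
\label{lem:gadget}
Let $K$ act on $\bO(s)$ qubits and be the sum of a regular operator and $\bO(s)$ special terms, with coefficients bounded by $2^{\bO(s)}$. There is a regular $K'$ on $\bO(s)$ qubits, with coefficients bounded by $2^{\bO(s)}$, such that $\|\varrho(K')-\varrho(K)\otimes\xi\|_1$ is negligible. The product state $\xi$ depends only on the list of unsigned strings $A$.
\end{lemma}

\begin{proof}
We use one gadget throughout. Add $\bO(s)$ mediator qubits $w$ and consider
\begin{equation}
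\label{eq:mediator}
K_0+\sum_w\big(\Delta N_wG_w+\sqrt\Delta\,X_wV_w+\sqrt\Delta\,N_wR_w\big).
\end{equation}
The operators $K_0$, $G_w$, $V_w$ and $R_w$ are Hermitian and act on the old qubits, and $G_w\succeq I$. Let $\Lambda=2^{\bO(s)}$ bound the sum of their norms.

Apply Lemma~\ref{lem:schur}, with all mediators equal to zero in the first block. On the second block, $C=\Delta G+C_1$ with $G=\sum_wN_wG_w\succeq I$ and $\|C_1\|\leq\Lambda\sqrt\Delta$. For $\Delta\geq4\Lambda^2$ we get
\[
C\succeq\tfrac\Delta2I,\qquad\|C^{-1}-(\Delta G)^{-1}\|\leq2\Lambda\Delta^{-3/2},\qquad\|C^{-1}V\|\leq2\Lambda\Delta^{-1/2}.
\]
So $K_{\mathrm{eff}}$ is within $2\Lambda^3\Delta^{-1/2}$ of
\begin{equation}
\label{eq:effective}
K_0-\sum_wV_wG_w^{-1}V_w .
\end{equation}
For a suitable $\Delta=2^{\bO(s)}$, the Gibbs state of Eq.~\eqref{eq:mediator} is therefore within $8^{-s}$ of that of Eq.~\eqref{eq:effective} with all mediators in $\ket0$. We apply this in three ways. In the first two, $R_w=0$ and we use $(2+A)^{-1}=(2-A)/3$.

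\emph{Special terms.} For $AL^2$, take $G_w=2+A$ and $V_w=\sqrt3L$. This generates $AL^2-2L^2$, and we add the regular operator $2L^2$ to $K_0$. After a Hadamard change of basis on $w$, the coupling $X_wL$ is regular. We are left with a regular operator and $\bO(s)$ Pauli strings of bounded weight.

\emph{Strings of weight $k\geq3$.} Write such a term as $\gamma\sigma\sigma'A$, with $\gamma\geq0$, single-qubit Paulis $\sigma$ and $\sigma'$, and a signed string $A$ of weight $k-2$. Take $G_w=2+A$ and $V_w=\sqrt{3\gamma/2}\,(\sigma+\sigma')$. This generates
\[
\gamma\sigma\sigma'A+\gamma A-2\gamma\sigma\sigma'-2\gamma .
\]
Cancel the last three terms in $K_0$. The string has been replaced by $\bO(1)$ strings of weight at most $k-1$. After $\bO(1)$ repetitions, all non-regular strings have weight two, and there are $\bO(s)$ of them.

\emph{Strings $\gamma\sigma_i^k\sigma_j^l$ with $k\neq l$.} Choose the basis of the mediator so that $X_w=(\sigma_w^k-\sigma_w^l)/\sqrt2$ and $Z_w=(\sigma_w^k+\sigma_w^l)/\sqrt2$. The operator
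\[
\Delta N_w+\sqrt{2\Delta}\,\big(\sigma_i^k\sigma_w^k+\tfrac\gamma2\sigma_j^l\sigma_w^l\big)-\sqrt\Delta\,\big(\sigma_i^k+\tfrac\gamma2\sigma_j^l\big)
\]
is regular. It has the form in Eq.~\eqref{eq:mediator} with $G_w=I$, $V_w=\sigma_i^k-\frac\gamma2\sigma_j^l$ and $R_w=-2\sigma_i^k-\gamma\sigma_j^l$. It generates $\gamma\sigma_i^k\sigma_j^l$ plus a constant.

We introduce a mediator even when the corresponding coefficient is zero. The state of each mediator is then independent of all coefficients and signs.
\end{proof}

\subsection*{A short loop that applies $K_x$}

Arrange $x$ as an $s\times s$ table of $s$-bit integers $x_{ij}$, and let $\zeta=e^{2\pi\mathrm i/2^s}$. We may assume that the Turing machine keeps an address $(i,j,l)$ in fixed tape cells, and that each step may depend on bit $l$ of $x_{ij}$. Addresses out of range read zero. The machine halts within $2^b$ steps for some $b=\bO(s)$, and idles afterwards with its output in a fixed cell. Record the head position and state by marking a tape cell. One step is then computed by a Boolean circuit of size $\bO(s)$.

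We use a data register $y$ of $s+1$ bits, and the following $\bO(s)$ \emph{work bits}: a register $z$ of $s+1$ bits, a machine configuration, two $s$-bit integers $u$ and $v$, a counter $t$ of $b+s$ bits, an exit bit $e$, and scratch bits. Let $t_0=t\bmod2^s$. Instructions are linear maps and need not be unitary. Overwriting a bit is allowed. To \emph{guess} a bit means to map both of its basis states to $\ket0+\ket1$. One \emph{pass} does the following.
\begin{enumerate}
\item If $t=0$, guess $z$ and load the initial configuration for input $(y,z)$.
\item If $t_0=0$, guess $u$ and $v$, and multiply by $2^{-s}$.
\item If $t_0<v$, multiply by $\zeta^{-u}$ and by $\zeta^{x_{ij}}$, where $(i,j,l)$ is the current address.
\item If $t_0=2^s-1$, perform one machine step with bit $l$ of $u$ as the answer. Then set $u=v=0$.
\item Increase $t$ by one modulo $2^{b+s}$. Set $e=1$ if now $t=0$, and $e=0$ otherwise.
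\item If $e=1$, multiply by the entry named by the machine and copy $z$ to $y$. Then set $z$ and the configuration to zero.
\item Set all scratch bits to zero.
\end{enumerate}
Every test is computed afresh into scratch bits, so this description is valid on every basis state.

Apart from the factor $\zeta^{x_{ij}}$, a pass consists of $\bO(s)$ \emph{local instructions}, each acting on $\bO(1)$ bits with entries of size $\bO(1)$. For that factor, decode the row and column of the address into indicator bits $d_1,\dots,d_s$ and $c_1,\dots,c_s$, and store the test $t_0<v$ in a bit $f$. This takes $\bO(s)$ local instructions. Then, for $i=1,\dots,s$, set $h:=f\wedge d_i$, set $f:=f\wedge\neg h$, and apply the \emph{row instruction}
\begin{equation}
\label{eq:row}
I+N_h\sum_{j=1}^s(\zeta^{x_{ij}}-1)N_{c_j}.
\end{equation}
Only the row instructions depend on $x$. We write a pass as $g_\ell\cdots g_1$, with $\ell=\bO(s)$.

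A \emph{round} is a sequence of $2^s$ passes starting at $t_0=0$. During a round, the branch $(u,v)$ acquires the amplitude $2^{-s}\zeta^{v(x_{ij}-u)}$. Erasing $v$ sums these amplitudes, which gives $1$ if $u=x_{ij}$ and $0$ otherwise. Thus a round performs exactly one machine step with the correct answer. It maps a basis state to a basis state, except that the first round also guesses $z$ and the last one multiplies by an entry.

Add a pointer with values $0,\dots,\ell$, and define
\begin{equation}
\mathsf W=\sum_{p=1}^\ell\ketbra{p}{p-1}\otimes g_p+\ketbra{0}{\ell}\otimes(I-N_e).
\end{equation}
Let $J$ embed the data register with pointer $0$ and all work bits zero. Let $J'$ embed it with pointer $\ell$, $e=1$ and all other work bits zero.

\begin{lemma}
\label{lem:resolvent}
The inverse $R=(I-\mathsf W)^{-1}$ exists, $\|R\|\leq2^{\bO(s)}$, and $J'^\dagger RJ=K_x$.
\end{lemma}

\begin{proof}
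Every complete pass increases the counter, and a branch is annihilated after the counter wraps around. So $\mathsf W^k=0$ for some $k=2^{\bO(s)}$, and $R=\sum_k\mathsf W^k$. Starting from $J\ket y$, the pointer reaches $\ell$ with $e=1$ exactly once, after $2^b$ rounds. The vector at that time is $\sum_z\bra zK_x\ket yJ'\ket z$. This proves the identity.

For the norm, we bound the $1$-norm of $\mathsf W^k$ applied to an arbitrary basis state. Within one pass, at most two row instructions act nontrivially on any branch, wherever the branch starts, because setting $h=1$ clears $f$. Each multiplies the amplitude by at most $1+2s$ in modulus. Hence any part of one pass increases the $1$-norm by a factor of at most $2^{\bO(s)}$.

The evolution consists of at most two partial passes, at most two incomplete rounds, and complete rounds. In an incomplete round, all but at most one of the passes map basis states to basis states up to a phase. Complete rounds do not increase the $1$-norm, except for the first and the last, which occur at most once each. The total factor is thus $2^{\bO(s)}$. The dimension and the number of nonzero powers are also $2^{\bO(s)}$, and the bound on $\|R\|$ follows.
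\end{proof}

\subsection*{Proof of Lemma~\ref{lem:program}}

Represent the pointer by qubits $*,0,\dots,\ell$, where $*$ is a new rest position. Call a basis state \emph{legal} if exactly one pointer qubit is excited and, when this qubit is $*$, all work bits are zero. The legal space is the direct sum of the rest space, which is a copy of the data register, and the space on which $\mathsf W$ acts. On it define
\begin{equation}
K_1=\begin{pmatrix}\kappa^2I&V^\dagger\\V&C\end{pmatrix},\qquad C=\Delta(I-\mathsf W)^\dagger(I-\mathsf W),\qquad V=\sqrt\Delta\,\Big(\frac{J'}{2\kappa}-\kappa(I-\mathsf W)^\dagger J\Big).
\end{equation}
We have $C^{-1}=RR^\dagger/\Delta$ and $R^\dagger V/\sqrt\Delta=R^\dagger J'/(2\kappa)-\kappa J$. By Lemma~\ref{lem:resolvent} and the Hermiticity of $K_x$,
\begin{equation}
\kappa^2I-V^\dagger C^{-1}V=K_x-\frac{J'^\dagger RR^\dagger J'}{4\kappa^2}.
\end{equation}
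Choose $\kappa=2^{\bO(s)}$, at least $1$, so that the last term is negligible. Also,
\[
C\succeq\Delta\|R\|^{-2}I,\qquad\|C^{-1}V\|\leq\|R\|(\kappa+\|R\|)\Delta^{-1/2},\qquad\|K_x\|\leq2^{\bO(s)}.
\]
For a suitable $\Delta=2^{\bO(s)}$, Lemmas~\ref{lem:lip} and~\ref{lem:schur} show that $\varrho(K_1)$ is within $\bO(4^{-s})$ of $\varrho(K_x)$ on the rest space.

Next we extend $K_1$ to an operator $\tilde K_1$ on all qubits whose compression to the legal space is $K_1$. The first block comes from $\kappa^2N_*$. The maps $J$, $\mathsf W^\dagger J$ and $J'$ are the compressions of $a_0^\dagger a_*$, $a_\ell^\dagger a_*$ and $a_\ell^\dagger a_*a_e^\dagger$. For $C$, we use
\begin{equation}
C/\Delta=\sum_{p=0}^\ell N_p-\mathsf W-\mathsf W^\dagger+\sum_{p=1}^\ell N_{p-1}\,g_p^\dagger g_p+N_\ell(I-N_e),
\end{equation}
with $\ketbra{p}{p'}$ in $\mathsf W$ replaced by $a_p^\dagger a_{p'}$. A local instruction contributes $\bO(1)$ strings of bounded weight. A row instruction has the form $g_p=I+N_h(L_1+\mathrm iL_2)$, with $L_1$ and $L_2$ real and affine in the $Z_{c_j}$. It contributes $\bO(1)$ strings of bounded weight on $h$ and the pointer, each multiplied by $1$, $L_1$, $L_2$, $L_1^2$ or $L_2^2$. Since $4L=(L+1)^2-(L-1)^2$, these are sums of $\bO(1)$ special terms. So $\tilde K_1$ is a sum of $\bO(s)$ special terms, and the list of unsigned strings can be chosen independently of $x$.

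Finally, the operator
\begin{equation}
K_{\mathrm{pen}}=\Big(N_*+\sum_{p=0}^\ell N_p-1\Big)^2+N_*\sum_{q\text{ work bit}}N_q
\end{equation}
is regular. It vanishes on the legal space and is at least $1$ on its complement. Apply Lemma~\ref{lem:schur} to $\tilde K_1+\Delta'K_{\mathrm{pen}}$, with the legal space as the first block. For $\Delta'\geq2\|\tilde K_1\|$, the second block is at least $\Delta'/2$ and the effective operator is within $2\|\tilde K_1\|^2/\Delta'$ of $K_1$. A suitable $\Delta'=2^{\bO(s)}$ makes the error negligible.

Lemma~\ref{lem:gadget} now gives a regular operator $K'$ on $\bO(s)$ qubits. We set $\mathcal H_{\theta(x)}=-K'$, dropping the constant term. By Lemma~\ref{lem:lip}, rounding its $\bO(s^2)$ coefficients to multiples of $8^{-s}$ has a negligible effect. The errors sum to less than $2^{-s}$ for large $s$. \hfill$\square$

\section*{Supplementary Note 5: Proof of Theorem~\ref{thm:main}}

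\subsection*{The targets}

The states below are inspired by the hidden matching problem~\cite{BJK}. Their phases come from the powering construction of Ref.~\cite{AGHP}. The restriction to distinct basis states is a common device in the study of pseudorandom unitaries~\cite{MPSY}.

Let $d=2^s$ and $t=\lfloor s^2/9\rfloor$. Identify $\mathbb F_d$ with $\{0,\dots,d-1\}$ through binary expansions, and $\mathbb F_{9^s}$ with $\mathbb F_3^{2s}$ through a polynomial basis. Choose, uniformly and independently, a polynomial $h$ over $\mathbb F_d$ of degree less than $t$, and elements $\alpha_1,\beta_1,\dots,\alpha_t,\beta_t\in\mathbb F_{9^s}$. With two bits per ternary digit, these choices occupy $9ts\leq s^3$ bits. They form the string $x$; unused bit patterns are read as zero.

The values of $h$ are uniform and $t$-wise independent. Define
\begin{equation}
f(y)=\sum_{j=1}^t\langle\beta_j,\alpha_j^{\,y}\rangle\in\mathbb F_3,\qquad\omega=e^{2\pi\mathrm i/3},
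\end{equation}
where $y$ is an integer exponent. For a nonzero $c\in\mathbb F_3^d$, the polynomial $\sum_yc_y\alpha^y$ has fewer than $d$ roots. Averaging first over the $\beta_j$ gives
\begin{equation}
\label{eq:bias}
0\leq\Ex\,\omega^{\sum_yc_yf(y)}=\Big(\Pr_\alpha\Big[\sum_yc_y\alpha^y=0\Big]\Big)^t\leq(d/9^s)^t\leq d^{-t}.
\end{equation}

Call $y$ \emph{matched} if it is the smallest preimage of $h(y)$. On $s+1$ qubits, of dimension $D=2d$, define
\begin{equation}
O_x=\sum_{y\text{ matched}}\Big(\omega^{f(y)}\ketbra{1,h(y)}{0,y}+\omega^{-f(y)}\ketbra{0,y}{1,h(y)}\Big),\qquad\chi_x=\frac{I+O_x/2}{D}.
\end{equation}
The diagonal of $O_x$ is zero, and $O_x^2$ is a diagonal projector of rank $2|\mathrm{im}\,h|$. We have $\chi_x=\varrho(K_x)$ with
\begin{equation}
K_x=-\log(I+O_x/2)=-\tfrac12\log(3)\,O_x-\tfrac12\log(3/4)\,O_x^2 .
\end{equation}
The entries of $K_x$ take at most five values. Given the two irreducible polynomials as advice, a machine with $\bO(s)$ cells can evaluate $h$ by Horner's rule, evaluate $f$ term by term, and search for preimages. So the family is linear-space computable.

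Let $\eta_x=\rho_{\theta(x)}$ be given by Lemma~\ref{lem:program}. We take $s=\Theta(n)$ so that the construction fits on $n$ qubits, and leave the other qubits uncoupled. The set of targets is $\mathcal T=\{\eta_x\}$.

\subsection*{A single joint measurement}

Let $1\leq r\leq ts/8$. For large $s$, this implies $r\leq\sqrt d$. Let $\Pi$ project onto the span of the basis states of $(\mathbb C^D)^{\otimes r}$ whose $r$ entries are distinct. For $S\subseteq\{1,\dots,r\}$, let $O_x^S$ apply $O_x$ to the copies in $S$.

\begin{lemma}
\label{lem:moment}
For every unit vector $v$ in the range of $\Pi$ and every $S$ with $|S|=k\geq1$,
\begin{equation}
\Ex_x\big|\bra vO_x^S\ket v\big|\leq d^{-k/8}+2d^{-t/4}.
\end{equation}
\end{lemma}

\begin{proof}
The second moment equals $\bra{v,v}Q\ket{v,v}$, where $Q=(\Pi\otimes\Pi)\,\Ex_x[O_x^S\otimes O_x^S]\,(\Pi\otimes\Pi)$. This matrix is Hermitian, so its norm is at most the largest $1$-norm of a column.

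A nonzero column is indexed by two tuples, each with distinct entries. Call the $2k$ entries at positions in $S$ \emph{active}. No basis state occurs more than twice among them. For fixed $h$, the operator $O_x^S\otimes O_x^S$ maps this pair of tuples either to zero or to a basis vector times $\omega^{\sum_yc_yf(y)}$. Here $c_y=0$ for unmatched $y$, and for matched $y$,
\[
c_y=\#\{\text{active entries equal to }(0,y)\}-\#\{\text{active entries equal to }(1,h(y))\}.
\]
The basis vector and $c$ depend only on $h$. Since $|c_y|\leq2$, a nonzero $c$ is also nonzero modulo $3$. By Eq.~\eqref{eq:bias}, all $h$ with $c\neq0$ together contribute at most $d^{-t}$ to the $1$-norm of the column.

Suppose instead that the image is nonzero and $c=0$. Then exactly $k$ active entries have first bit $0$, and they involve at least $\lceil k/2\rceil$ distinct values $y$. The polynomial $h$ maps each of these into the set of at most $k$ values carried by the other active entries. Both sets are fixed by the column. By $t$-wise independence, this has probability at most
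\[
(k/d)^{\min\{t,\lceil k/2\rceil\}}\leq d^{-k/4}+d^{-t/2}.
\]
Thus $\|Q\|\leq d^{-k/4}+2d^{-t/2}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:block}
For every POVM $\{E_j\}$ on $r$ copies,
\begin{equation}
\Ex_x\sum_j\big|\Tr[E_j(\chi_x^{\otimes r}-I/D^r)]\big|=\bO(rd^{-1/8}).
\end{equation}
\end{lemma}

\begin{proof}
Both states have a uniform diagonal, so both have weight at most $r^2/D$ outside the range of $\Pi$. By the gentle measurement inequality $\|\rho-\Pi\rho\Pi\|_1\leq2\sqrt{1-\Tr[\Pi\rho]}$, replacing every $E_j$ by $\Pi E_j\Pi$ changes the sum by at most $4r/\sqrt D$.

Decompose the operators $\Pi E_j\Pi$ into rank-one terms. Their traces sum to at most $D^r$. It therefore suffices to bound, for a unit vector $v$ in the range of $\Pi$,
\begin{align}
\Ex_x\big|\bra v(I+O_x/2)^{\otimes r}-I\ket v\big|&\leq\sum_{k=1}^r\binom rk\big(d^{-k/8}+2d^{-t/4}\big)\nonumber\\
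&\leq(1+d^{-1/8})^r-1+2^{r+1}d^{-t/4}.
\end{align}
Here we used Lemma~\ref{lem:moment}. We have $2^r\leq d^{t/8}$, and $rd^{-1/8}\to0$ because $r\leq s^3$. The right-hand side is thus $\bO(rd^{-1/8})$.
\end{proof}

\subsection*{Proof of part (a)}

We check the conditions of Lemma~\ref{lem:hide}. By Lemma~\ref{lem:program}, the trace distance in (i) is at most $rM2^{-s}$. By Lemma~\ref{lem:block}, (ii) holds with $\delta_2=\bO(r2^{-s/8})$.

For (iii), let $Y$ count the pairs $y<y'$ with $h(y)=h(y')$. Its mean is $(d-1)/2$. Since $t\geq4$, the indicators of these events are pairwise independent, and the variance is at most $d/2$. By Chebyshev's inequality, $|\mathrm{im}\,h|\geq d-Y\geq0.48\,d$ except with probability $\bO(1/d)$. In that case
\[
\Tr[O_x\chi_x]=\frac{|\mathrm{im}\,h|}{2d}\geq0.24 .
\]
For a fixed state $\nu$, Lemma~\ref{lem:moment} with $r=k=1$ and Markov's inequality give $|\Tr[O_x\nu]|\leq0.01$, except with probability $\bO(d^{-1/8})$. When both events hold, $\Dtr(\nu,\chi_x)\geq0.115$. So $\delta_3=\bO(2^{-s/8})$.

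For $r\leq ts/8$ and $M\leq2^{s/16}$, the average success probability is therefore $\bO(s^32^{-s/16})$. Since $ts/8=\Theta(n^3)$ and $s=\Theta(n)$, part (a) follows.

\subsection*{Proof of part (b)}

We use the following result of Chen, O'Donnell, Pelecanos and Wright.

\begin{lemma}[restatement of Theorem A.2 in Ref.~\cite{COPW}]
\label{lem:best}
Given observables $0\preceq A_1,\dots,A_K\preceq I$ and $N$ copies of an unknown state $\rho$, there is a measurement that returns an index $j$ whose regret $\max_i\Tr[A_i\rho]-\Tr[A_j\rho]$ has mean at most $\sqrt{\log(K)/(2N)}$.
\end{lemma}

For each of the at most $2^{s^3}$ strings $x'$, take
\[
A_{x'}=\frac14\Big(O_{x'}+2I-\frac{\Tr[O_{x'}^2]}{4D}I\Big),
\]
which lies between $0$ and $I$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm,
\begin{equation}
\Tr[A_x\chi_x]-\Tr[A_{x'}\chi_x]=\frac{\|O_x-O_{x'}\|_2^2}{16D}\geq\frac{\|O_x-O_{x'}\|_1^2}{16D^2}=\Dtr(\chi_x,\chi_{x'})^2 .
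\end{equation}
By Lemma~\ref{lem:best} and Markov's inequality, one measurement on $N=\bO(s^3)$ copies of $\chi_x$ returns $x'$ with $\Dtr(\chi_x,\chi_{x'})\leq1/20$, with probability at least $0.9$. Applying it to the data registers of $\eta_x^{\otimes N}$ changes this probability by at most $N2^{-s}$. The learner outputs $\eta_{x'}$, which is then within $1/20+2^{-s}\leq1/10$ of $\eta_x$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\end{document}
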